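\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\renewcommand{\O}{\mathcal O}
\newcommand{\F}{\mathcal F}
\newcommand{\En}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{Corollary}[theorem]{Corollary}
\newtheorem{Lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Sliding modes for the stochastic heat equation with variable structure:
the critical noise exponent and the reaching time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the heat equation on a bounded domain of $\R^d$ with a discontinuous
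feedback of relay type and multiplicative Gaussian noise, both coefficients having
linear growth. The spatial covariance of the noise is dominated by
$|\xi-\xi'|^{-\kappa}$, $0\le\kappa<\min(2,d)$; space-time white noise in dimension
one is included, with $\kappa=1$. If the noise coefficient vanishes on the switching
set to order at least $(2+\kappa)/4$, then for any positive gain every martingale
solution in the sense of Filippov reaches that set in almost surely finite time and
stays there. The reaching time has an exponential tail, and its mean is at most a
constant times the power $2/(d+2)$ of the initial $L^1$ distance. This power is
optimal. If the covariance bound is two-sided on some ball and the noise coefficient
is $|r|^\gamma$ with $0<\gamma<(2+\kappa)/4$, then for every gain some solution starts
at the switching point $0$ and rests there on no time interval.
\end{abstract}

\section{Introduction}
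The subject of this paper is the closed loop system
\begin{equation}\label{e1.1}
\begin{array}{ll}
dX-\Delta X\,dt+F(X)\,dt\ni b(X)\,dW&\text{in }(0,\infty)\times\O,\\
X=0&\text{on }(0,\infty)\times\partial\O,\\
X(0)=x\in L^2(\O),&
\end{array}
\end{equation}
where $\O\subset\R^d$, $d\ge1$, is a smooth bounded domain and $W$ is a Wiener process
which may be rough in space. The map
\begin{equation}\label{fil}
F(r)=\bigcap_{\delta>0}\ \bigcap_{|N|=0}\overline{\operatorname{conv}}\,
f\big(B_\delta(r)\setminus N\big)
\end{equation}
is the Filippov regularization \cite{Fil} of a discontinuous feedback $f$. We are given
a compact interval $I$ containing $0$, and the feedback pushes towards $I$ with gain
$\alpha>0$:
\begin{equation}\label{switch}
f(r)\sgn r\ge\alpha,\qquad r\notin I.
\end{equation}
The model case is the relay $f=\alpha\sgn$, with $I=\{0\}$. Set
\[
\rho(r)=\dist(r,I),\qquad \Sigma=\{y\in L^2(\O):\rho(y)=0\},\qquad
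\tau=\inf\{t\ge0:X(t)\in\Sigma\}.
\]
We say that a solution \emph{slides} if, almost surely, $\tau<\infty$ and
$X(t)\in\Sigma$ for all $t\ge\tau$.

This problem was posed by Barbu, Bonaccorsi and Tubaro \cite{BBT}; our references and
comments concern the arXiv version of April 2015. They take a spatially regular noise,
$b\in C^2\cap\mathrm{Lip}$ and $x\in H^1_0(\O)$, and describe $\Sigma$ by a switching
function $g$ with bounded derivatives. When $g(0)=0$ and $g\not\equiv0$, their
Hypothesis 4.2 implies \eqref{switch} with $I=\{0\}$ and some $\alpha>0$. Their
Theorem 4.3 asserts that \emph{some} martingale solution stays on $\Sigma$ if it starts
there, and satisfies
\begin{equation}\label{old}
\P(\tau>t)\le \tilde C\alpha^{-1}(1-e^{-\tilde Ct})^{-1}|g(x)|_2^2 .
\end{equation}
For $\tilde C>0$ this does not give $\tau<\infty$ almost surely. The statement also
needs two corrections. First, for $g(r)=r$ its hypotheses allow $b\equiv1$, and then no
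solution can rest at $0$. So $b$ has to vanish on the switching set, and one must
find out how fast. Second, \eqref{old} fails for concentrated initial data even when
$b=0$ (Remark \ref{r3.1}).

We determine both the order of vanishing and the correct estimate. Let $f$ and $b$ have
linear growth, let $b$ be continuous, and let the covariance of $W$ have a singularity
of order at most $\kappa$, in the sense of hypothesis (i) below. Put
\[
\gamma_*=\frac{2+\kappa}4 .
\]
Thus $\gamma_*=1/2$ for a bounded covariance and $\gamma_*=3/4$ for space-time white
noise. Theorem \ref{main} says that, if \eqref{switch} holds and
$|b|\le L(\rho^{\gamma_*}+\rho)$, then \emph{every} martingale solution slides and
\[
\P(\tau>t)\le C\,t^{-1}e^{-ct}\,|\rho(x)|_1^{2/(d+2)},\qquad t>0 .
\]
No relation is required between the gain $\alpha$, the constant $L$ and the size of $x$,
and neither uniqueness nor a sign of $X$ is assumed. Theorem \ref{fail} shows that
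$\gamma_*$ cannot be lowered, whatever the gain, when $I=\{0\}$ and the covariance has
exact order $\kappa$ on some ball.

For $I=\{0\}$, sliding means extinction in finite time. This has been studied for
stochastic fast diffusion and related equations, for instance in
\cite{BDR,RW,Ge,HLL}. Those works use It\^o's formula for a norm in which the drift is
dissipative, or a transformation that removes a linear noise. The relay is dissipative
in $L^p$, and for white or Riesz noise the It\^o correction of $|X|_p^p$, $p>1$, is
infinite. We therefore work in $L^1$.

The exponent $\gamma_*$ is known from the uniqueness theory for Lipschitz drifts. For
white noise, pathwise uniqueness holds for H\"older exponents above $3/4$ by Mytnik and
Perkins \cite{MP}, fails below $3/4$ by Mueller, Mytnik and Perkins \cite{MMP}, and
holds at $3/4$ by Li, Xiong and Yang \cite{LXY}. For coloured noise, Rippl and Sturm
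\cite{RS} proved it above $\gamma_*$. The closest precedent for our $L^1$ inequality
(Lemma \ref{kato}) is the one in \cite{LXY}, which is also proved on short time steps
after linearizing the noise coefficient. There the noise is white and the drift is
estimated by its absolute value. Here the sign of a discontinuous drift has to be kept,
and its undetermined values on the switching set must be shown to contribute nothing.
Finite time reaching then needs a separate argument (Lemma \ref{contr}).

The example below $\gamma_*$ is a nonnegative solution that is pushed upwards on its own
zero set. Related effects appear in \cite{BMP,Ko,BMS}. The use of a concave function of
a local mass is familiar from proofs of compact support \cite{Kr97,HKY}, and backward heat
averages are used in \cite{HXZ} to study small values for white noise without drift.

Section 2 gives existence by the usual compactness method. Sections 3 and 4 contain the
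two main theorems, and Section 5 treats systems with a linear switching function.

\paragraph{Notation}
We write $|\cdot|_p$ for the norm of $L^p(\O)$, $\langle\cdot,\cdot\rangle$ for the
scalar product of $L^2(\O)$, and $|E|$ for the Lebesgue measure of a set $E$. Functions
on $\O$ are extended by zero. Let $G_t(z)=(4\pi t)^{-d/2}e^{-|z|^2/4t}$ and
$P_th=G_t*h$. The Dirichlet heat semigroup is $S(t)$; its kernel lies between $0$ and
$G_t(\xi-y)$. The orthonormal Dirichlet eigenfunctions $e_k$, with eigenvalues
$\lambda_k$, satisfy $|e_k|_\infty\le C\lambda_k^{d/4}$. We put
\[
\nu=1-\gamma_*=\frac{2-\kappa}4,\qquad \theta=\frac2{d+2}.
\]
Positive constants $c,C$ may change from line to line. The constant $L$ in the
hypotheses is enlarged when convenient.

\section{Weak solutions of the heat equation \eqref{e1.1}}
Our standing hypotheses are these.
\begin{description}
\item[(i)] $W=\sum_{j\ge1}\phi_j\beta_j$, where the $\beta_j$ are independent Brownian
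motions, $\phi_j\in L^\infty(\O)$, and for all $h\in L^2(\O)$
\[
\sum_j\langle h,\phi_j\rangle^2\le L\,\En(|h|),\qquad
\En(h):=\int_{\R^d}\int_{\R^d}h(y)h(y+z)\,dy\,Q(dz).
\]
Here either $Q(dz)=|z|^{-\kappa}dz$ with $0\le\kappa<\min(2,d)$, or $d=\kappa=1$ and
$Q=\delta_0$.
\item[(ii)] $f$ is Borel, $b$ is continuous, and $|f(r)|+|b(r)|\le L(1+|r|)$.
\end{description}
The noise $\phi_j=\mu_je_j$ of \cite{BBT} satisfies (i) with $\kappa=0$ if
$\sum\mu_j^2|e_j|_\infty^2<\infty$. White noise corresponds to $d=1$, $\phi_j=e_j$. For
the noise with covariance $|\xi-\xi'|^{-\kappa}$, take $\phi_j=Q*\psi_j$, where
$\psi_j\in C_c^\infty(\O)$ form a complete orthonormal system for $\En$.

In all cases $G_t*Q\le Ct^{-\kappa/2}$ on $\R^d$. Hence, for every finite positive
measure $\Lambda$,
\begin{equation}\label{energy}
\En(G_t*\Lambda)=\iint (G_{2t}*Q)(z-z')\,\Lambda(dz)\Lambda(dz')
\le Ct^{-\kappa/2}\Lambda(\R^d)^2 .
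\end{equation}
By the Cauchy--Schwarz inequality, $\sum_j\langle h,\phi_j\rangle^2\le C|h|_2^2$ and
\begin{equation}\label{HS}
\sum_j|S(t)(h\phi_j)|_2^2\le L\iint G_{2t}(z)|h(y)h(y+z)|\,dy\,Q(dz)
\le Ct^{-\kappa/2}|h|_2^2 .
\end{equation}

Filtrations satisfy the usual conditions. Given predictable $L^2(\O)$-valued processes
$\eta,\sigma$, a solution of
\begin{equation}\label{gen}
dX-\Delta X\,dt+\eta\,dt=\sigma\,dW
\end{equation}
is a continuous adapted $L^2(\O)$-valued process such that
\[
X(t)=S(t)X(0)-\int_0^tS(t-s)\eta(s)\,ds+\sum_j\int_0^tS(t-s)(\sigma(s)\phi_j)\,d\beta_j(s).
\]

\begin{Definition}
A martingale (or weak) solution of \eqref{e1.1} consists of a filtered probability space
carrying $W$ and a solution of \eqref{gen} on it, with $X(0)=x$, $\sigma=b(X)$ and
$\eta\in F(X)$ a.e.\ in $(0,\infty)\times\O\times\Omega$.
\end{Definition}

We shall only meet \eqref{gen} with $|\eta|+|\sigma|\le C(1+|X|)$ and
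$\E|X(0)|_2^2<\infty$, and we recall some standard facts (see \cite{DZ}). By the
stochastic Fubini theorem,
\begin{equation}\label{weak}
d\langle X,v\rangle=\big(\langle X,\partial_tv+\Delta v\rangle-\langle\eta,v\rangle\big)dt
+\sum_j\langle\sigma v,\phi_j\rangle\,d\beta_j
\end{equation}
for $v=e_k$ and for smooth $v(t,\xi)$ supported in a fixed compact subset of $\O$.
Conversely, \eqref{weak} for all $e_k$ implies \eqref{gen}. In particular, a solution
remains a solution when it is restarted at a bounded stopping time, and when it is
conditioned on an event of positive probability that is known at the starting time.

For $0<\vartheta<\nu$, the factorization formula writes the stochastic convolution as a
constant times $R_\vartheta Y$, where
\[
R_\vartheta y(t)=\int_0^t(t-s)^{\vartheta-1}S(t-s)y(s)\,ds,\quad
Y(t)=\int_0^t(t-s)^{-\vartheta}S(t-s)\sigma(s)\,dW(s).
\]
Since $2\vartheta+\kappa/2<1$, estimate \eqref{HS}, the Burkholder--Davis--Gundy
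inequality, localization and Gronwall's lemma give
\begin{equation}\label{mom}
\E\sup_{t\le T}|X(t)|_2^p+\E\int_0^T|Y(t)|_2^p\,dt\le C_{p,T}\big(1+\E|X(0)|_2^p\big),
\qquad p\ge2 .
\end{equation}

\begin{Lemma}\label{compact}
Let $f_n,b_n$ be continuous functions with a common linear growth bound. Suppose that
$b_n\to b$ locally uniformly and that
\begin{equation}\label{cons}
\dist(f_n(r_n),F(r))\to0\quad\text{whenever }r_n\to r .
\end{equation}
Let $X_n$ be a martingale solution from $x$ with coefficients $f_n,b_n$ and noise
$\sum_{j\le N_n}\phi_j\beta_j$, where $N_n\le\infty$ and $N_n\to\infty$. Then, along a
subsequence, copies of the $X_n$ and a martingale solution $(X,\eta)$ of \eqref{e1.1}
can be realized on one probability space so that, a.s.\ and for every $T$,
\[
X_n\to X\ \text{ in }C([0,T];L^2(\O)),\qquad
f_n(X_n)\to\eta\ \text{ weakly in }L^2((0,T)\times\O).
\]
\end{Lemma}

\begin{proof}
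We follow the method of \cite{GG}. Since $S(t)$ is compact for $t>0$, the operator
$R_\vartheta$ is compact from $L^p(0,T;L^2(\O))$ to $C([0,T];L^2(\O))$ whenever
$1/p<\vartheta\le1$ \cite[Proposition 8.4]{DZ}. By \eqref{mom} the laws of $X_n$ are
tight. The processes $U_n=\int_0^\cdot f_n(X_n)\,ds$ are tight in $C([0,T];H^{-1}(\O))$
by \eqref{mom} and the Arzel\`a--Ascoli theorem. By Skorokhod's theorem we may assume that
$X_n$, $U_n$ and the driving Brownian motions converge a.s., locally uniformly in time,
to $X$, $U$ and $(\beta_j)$.

For almost every $\omega$, the sequence $f_n(X_n)$ is bounded in $L^2((0,T)\times\O)$,
so it converges weakly to $\eta=U'$. A subsequence of $X_n(\omega)$ converges a.e.
By \eqref{cons}, Mazur's lemma and the convexity of $F(r)$, we get $\eta\in F(X)$ a.e.
Also $b_n(X_n)\to b(X)$ in $L^2((0,T)\times\O)$.

Independence of increments from the past is preserved in the limit. So the $\beta_j$ are
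independent Brownian motions for the augmented filtration of $(X,U,(\beta_j))$, and
$\eta$ has a predictable version. Stochastic integrals converge in probability in
$L^2(0,T)$ when the Brownian motions converge uniformly and the integrands converge in
$L^2(0,T;\ell^2)$, both in probability \cite[Lemma 2.1]{DGT}. We can therefore pass to
the limit in \eqref{weak} with $v=e_k$.
\end{proof}

\begin{theorem}\label{exist}
Under {\em(i)} and {\em(ii)}, equation \eqref{e1.1} has a martingale solution for every
$x\in L^2(\O)$.
\end{theorem}

\begin{proof}
On $[-n,n]$ put $\bar f_n(r)=n\int_r^{r+1/n}f$, and let $b_n$ interpolate $b$ linearly
between the points of $n^{-1}\mathbb Z$. Extend both by constants. These functions are
Lipschitz, so by \eqref{HS} the corresponding equation is solved by Picard iteration.
They satisfy the assumptions of Lemma \ref{compact}.
\end{proof}

\section{Sliding mode at and above the critical exponent}
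We now assume that
\begin{equation}\label{bcond}
|b(r)|\le L\big(\rho(r)^{\gamma_*}+\rho(r)\big),\qquad r\in\R .
\end{equation}
This covers every Lipschitz $b$ vanishing on $I$, and $b=\rho^\gamma$ for
$\gamma_*\le\gamma\le1$.

\begin{theorem}\label{main}
Assume {\em(i)}, {\em(ii)}, \eqref{switch} and \eqref{bcond}. Then for every
$x\in L^2(\O)$, every martingale solution of \eqref{e1.1} slides, and
\begin{equation}\label{tail}
\E(\tau-t)^+\le Ce^{-ct}\,|\rho(x)|_1^{2/(d+2)},\qquad t\ge0 .
\end{equation}
The constants $C,c>0$ depend only on $\O,I,\kappa,L$ and $\alpha$.
\end{theorem}

For $t=0$, \eqref{tail} bounds the mean reaching time. The tail estimate of the
Introduction follows from $\P(\tau>t)\le2t^{-1}\E(\tau-t/2)^+$.

Write $V=\rho(X)$. Let $\rho'(r)=\sgn r$ for $r\notin I$ and $\rho'(r)=0$ for $r\in I$.
The proof uses only that $X$ solves \eqref{gen} with
\begin{gather}
|\eta|\le L(1+V),\qquad |\sigma|\le L(V^\gamma+V),\label{growth}\\
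\eta\,\rho'(X)\ge\alpha\one_{\{V>0\}},\label{sign}
\end{gather}
for $\gamma=\gamma_*$. It consists of three lemmas. The first is stated for
$0<\gamma\le\gamma_*$, because it is needed again in Section 4. Put
\[
a=\frac{\nu}{1-\gamma}\in(0,1].
\]
Over a time $\eps$, the noise acting on a solution of size $\eps^a$ has size
$\eps^\nu\eps^{a\gamma}=\eps^a$. The critical case is $a=1$, where this equals the
displacement caused by the relay.

For $t\ge0$ and $\eps>0$ write $X(t+\eps)=u+H+Z$, where $u=S(\eps)X(t)$ and
\[
H=-\int_t^{t+\eps}S(t+\eps-s)\eta(s)\,ds,\qquad
Z=\int_t^{t+\eps}S(t+\eps-s)\sigma(s)\,dW(s).
\]
Set $A=P_\eps V(t)$. Since $\rho$ is convex and $\rho(0)=0$, Jensen's inequality gives
$\rho(u)\le A$. Let $\|\cdot\|_{p,t}=\E[\,|\cdot|^p\mid\F_t]^{1/p}$. The following bound
is of the kind proved in \cite{CD} for Lipschitz coefficients. The device of freezing the
coefficients before iterating is also used in \cite[Lemma 3.1]{XZ}.

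\begin{Lemma}\label{point}
Assume \eqref{growth} with $0<\gamma\le\gamma_*$. For each $p\ge2$ there are
$\eps_p\in(0,1]$ and $C_p$, independent of the solution, such that for $t\ge0$ and
$\eps\le\eps_p$, with $w=A+\eps^a$,
\[
\|V(t+\eps)\|_{p,t}\le C_pw,\qquad
\|H\|_{p,t}+\|Z\|_{p,t}\le C_p\eps^\nu(w^\gamma+w)\qquad\text{a.e.\ in }\O\times\Omega .
\]
\end{Lemma}

\begin{proof}
We may take $t=0$. Put $w(s)=P_sV(0)+\eps^a$ on $\R^d$, so that $P_{s'-s}w(s)=w(s')$.
Fix $\xi$ and $0<s<s'\le\eps$, and let $r=s(s'-s)/s'$. Integrate the identity
\[
G_{s'-s}(\xi-y)G_s(y-z)=G_{s'}(\xi-z)\,G_r\Big(y-\frac{s\xi+(s'-s)z}{s'}\Big)
\]
against $(V(0,z)+\eps^a)\,dz$. This shows that
$\pi_1(y)=G_{s'-s}(\xi-y)w(s,y)/w(s',\xi)$ is the convolution of $G_r$ with a probability
measure. So is $\pi_0(y)=G_{s'-s}(\xi-y)$, because $r\le s'-s$. For $0<\vartheta\le1$,
\[
\pi_0\,w(s)^\vartheta=w(s',\xi)^\vartheta\,\pi_0^{1-\vartheta}\pi_1^\vartheta
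\le w(s',\xi)^\vartheta(\pi_0+\pi_1).
\]
Let $h$ be a predictable field with $\|h(s,y)\|_{p,0}\le w(s,y)^\vartheta$. The
conditional Burkholder--Davis--Gundy and Minkowski inequalities, (i) and \eqref{energy}
give
\begin{equation}\label{bdg}
\begin{split}
\Big\|\Big(\int_0^{s'}S(s'-s)h(s)\,dW(s)\Big)(\xi)\Big\|_{p,0}^2
&\le C\int_0^{s'}\En\big(\pi_0\,w(s)^\vartheta\big)\,ds\\
&\le Cw(s',\xi)^{2\vartheta}\int_0^{s'}r^{-\kappa/2}ds
\le C\eps^{2\nu}w(s',\xi)^{2\vartheta}.
\end{split}
\end{equation}

Let $\delta>0$ and $L\eps^\nu\le\delta/2$. Since $\nu=a(1-\gamma)$, Young's inequality
gives $|\sigma|\le\delta\eps^{-\nu}(V+C_\delta\eps^a)$. Thus
\[
\eta=\eta_0\,L(1+\rho(X)),\qquad \sigma=\sigma_0\,\delta\eps^{-\nu}(\rho(X)+C_\delta\eps^a),
\]
with predictable fields $|\eta_0|,|\sigma_0|\le1$. Keep $\eta_0,\sigma_0$ fixed. Then
\eqref{gen} is an equation with Lipschitz coefficients. By \eqref{HS} its Picard iterates
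$X^n$, started from $X^0(s)=S(s)X(0)$, converge to $X(s)$ in $L^2(\O\times\Omega)$ for
each $s\le\eps$. Since $\rho$ is $1$-Lipschitz and $\eps\le\eps^a\le w$, induction and
\eqref{bdg} with $\vartheta=1$ give $\|\rho(X^n(s))\|_{p,0}\le K_nw(s)$, where
\[
K_0=1,\qquad K_{n+1}=1+L+L\eps K_n+C\delta(K_n+C_\delta).
\]
Choose $\delta$, and then $\eps_p$, so that $L\eps_p+C\delta\le1/2$. The $K_n$ are then
bounded, and Fatou's lemma yields $\|V(s)\|_{p,0}\le C_pw(s)$ for $0<s\le\eps$.

The bound on $Z$ now follows from \eqref{growth} and \eqref{bdg}, used with
$\vartheta=\gamma$ and $\vartheta=1$. Finally $\|H\|_{p,0}\le C\eps(1+w)$, and
$\eps\le\eps^a\le\eps^\nu w^\gamma$.
\end{proof}

Choose $R$ with $\O\subset B_R(0)$ and a nonnegative $\varphi\in C_c^\infty(\R^d)$ equal
to $2-|\xi|^2/R^2$ on $B_R(0)$. On $\O$ we have $1\le\varphi\le2$ and
$\Delta\varphi\le-\lambda\varphi$, where $\lambda=d/R^2$. Define
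\[
M(t)=\langle V(t),\varphi\rangle,\qquad
D(t)=\lambda M(t)+\alpha\,|\{\xi\in\O:V(t,\xi)>0\}| .
\]

\begin{Lemma}\label{kato}
Assume \eqref{growth} with $\gamma=\gamma_*$, and \eqref{sign}. Then
$M(t)+\int_0^tD(s)\,ds$ is a continuous nonnegative supermartingale.
\end{Lemma}

\begin{proof}
By restarting and conditioning, it suffices to prove, for each $T>0$, that
\begin{equation}\label{katoE}
\E M(T)+\E\int_0^TD(t)\,dt\le\E M(0).
\end{equation}

\emph{Step 1: one time step.} For real $r,y$,
\[
\rho(r+y)\le\rho(r)+\rho'(r)y+2(|y|-\rho(r))^+ .
\]
This is clear if $r\in I$. If $r\notin I$, then $\rho$ is affine within distance
$\rho(r)$ of $r$, and beyond that its slope changes by at most $2$.

Put $V'=V(t+\eps)$, $\psi=\rho'(u)$ and $Y=|H|+|Z|$. Since $\rho(u)\le A$,
\[
\rho(u)+2(Y-\rho(u))^+\le\max(A,2Y)=A+(2Y-A)^+ .
\]
We claim that
\[
V'\le A+\psi Z+\psi H\one_{\{V'>0\}}+(2Y-A)^+ .
\]
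Where $V'>0$ this follows from the two preceding inequalities. Where $V'=0$ it holds
because $|Z|\le\max(A,2Y)$.

Fix $K\ge1$ and use this bound on the $\F_t$-measurable set $\Gamma=\{A>K\eps\}$. On
$\Gamma^c$ use only $A\ge0$. We get
\begin{equation}\label{step}
V'-A\le\one_\Gamma\psi Z+\one_\Gamma\one_{\{V'>0\}}\psi H
+\one_\Gamma(2Y-A)^++\one_{\Gamma^c}V' .
\end{equation}
We multiply \eqref{step} by $\varphi/\eps$, integrate with respect to the finite measure
$\mathfrak m=dt\otimes d\xi\otimes\P$ on $(0,T)\times\O\times\Omega$, and let $\eps\to0$.

\emph{Step 2: the left side.} We have
\[
\langle A,\varphi\rangle\le\langle V(t),P_\eps\varphi\rangle
\le(1-\lambda\eps+C\eps^2)M(t),
\]
and $t\mapsto\E M(t)$ is continuous. Hence the lower limit of the left side is at least
$\E M(T)-\E M(0)+\lambda\int_0^T\E M(t)\,dt$.

\emph{Step 3: the right side.} The first term has mean zero. For the others, the strong
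continuity of the semigroups and of time translations gives
\begin{gather*}
u\to X,\quad A\to V,\quad H/\eps\to-\eta\quad\text{in }L^2(\mathfrak m),\\
\one_{\{V'>0\}}\to\one_{\{V>0\}}\quad\text{in }L^1(\mathfrak m).
\end{gather*}
For the last limit, note that $\one_{\{V'>0\}}$ is the time translate of the fixed
integrable function $\one_{\{V>0\}}$. On $\{V>0\}$ we also have $\one_\Gamma\to1$ and
$\psi\to\rho'(X)$ in measure, since $\rho'$ is locally constant outside $I$. It follows
that
\begin{equation}\label{meas}
\one_\Gamma\one_{\{V'>0\}}\psi\to\rho'(X)\ \text{ in measure},\qquad
\mathfrak m(\Gamma^c\cap\{V'>0\})\to0 .
\end{equation}
So the contribution of the second term tends to
\[
-\int\varphi\,\eta\,\rho'(X)\,d\mathfrak m\le-\alpha\,\mathfrak m(\{V>0\}).
\]

For the third term apply Lemma \ref{point} with $a=1$ and $p=2/\nu$. On $\Gamma$ we have
$w\le2A$, and $p\gamma_*=p-2$. Therefore, on $\Gamma$,
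\[
\E[(2Y-A)^+\mid\F_t]\le A^{1-p}\|2Y\|_{p,t}^p\le C\eps^2(A^{-1}+A)
\le C\eps/K+C\eps^2A .
\]
The upper limit of this contribution is at most $C/K$, with $C$ independent of $K$.

On $\Gamma^c$, Lemma \ref{point} gives $\|V'\|_{2,t}\le C(K+1)\eps$. By the
Cauchy--Schwarz inequality the fourth term contributes at most
$C(K+1)\,\mathfrak m(\Gamma^c\cap\{V'>0\})^{1/2}$, which tends to $0$ by \eqref{meas}.
Letting $K\to\infty$ proves \eqref{katoE}.
\end{proof}

The dissipation $\alpha|\{V>0\}|$ is small when $V$ is concentrated. The next lemma shows
that the heat flow spreads a small mass $m$ fast enough for a fixed fraction of
$m^\theta$ to be lost, on average, within time $m^\theta$.

\begin{Lemma}\label{contr}
Under the assumptions of Lemma \ref{kato} there is $q\in(0,1)$, independent of the solution,
with the following property. Let $m>0$, suppose $m\le M(0)\le2m$ a.s., and put
\[
\eps=\min(1,m^\theta),\qquad \zeta=\eps\wedge\inf\{t:M(t)\notin(m/2,4m)\}.
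\]
Then $\E M(\zeta)^\theta\le q\,\E M(0)^\theta$.
\end{Lemma}

\begin{proof}
Let $E$ be the event that $M(\zeta)\in\{m/2,4m\}$. By strict concavity and scaling,
\[
M(\zeta)^\theta\le M(0)^\theta+\theta M(0)^{\theta-1}\big(M(\zeta)-M(0)\big)
-c\,m^\theta\one_E .
\]
Lemma \ref{kato} and optional stopping give
\[
\E M(0)^\theta-\E M(\zeta)^\theta\ge
c\,m^\theta\Big(\P(E)+\frac1m\,\E\int_0^\zeta D(t)\,dt\Big).
\]
As $M(0)\le2m$, it suffices to bound the bracket below by a positive constant. We may
assume $\P(E)\le1/2$, so that $\P(\zeta=\eps)\ge1/2$. If $m\ge1$, then $\eps=1$ and
$\E\int_0^\zeta\lambda M\,dt\ge\lambda m/4$, as required.

Suppose now $m<1$, so that $m=\eps^{1+d/2}$. Put $n(t)=\E[\one_{\{t<\zeta\}}|V(t)|_2^2]$.
We claim that
\begin{equation}\label{smooth}
n^*:=\sup_{0<t\le\eps}(t/\eps)^{d/2}\,n(t)\le C\eps m .
\end{equation}
Let $0<\delta\le1/2$ and $s=(1-\delta)t$. On $\{t<\zeta\}$ the mild equation gives
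\[
(V(t)-L\eps)^+\le P_{\delta t}V(s)+L\int_s^tP_{t-r}V(r)\,dr
+\Big|\int_s^tS(t-r)\one_{\{r<\zeta\}}\sigma(r)\,dW(r)\Big| .
\]
Before time $\zeta$ we have $|V|_1\le4m$, so
$|P_{\delta t}V(s)|_2^2\le C(\delta t)^{-d/2}m^2$. Since $1\le2\gamma_*\le2$ and
$\eps\le1$, we also have $\sigma^2\le C\eps^{-2\nu}(\eps V+V^2)$. Combine these facts with
\eqref{HS} and the inequality $V^2\le2L\eps V+((V-L\eps)^+)^2$. Because
$1-\kappa/2=2\nu$, the result is
\[
n(t)\le C\eps m+C(\delta t)^{-d/2}m^2+C\delta^{2\nu}\sup_{t/2\le r\le t}n(r).
\]
Multiplying by $(t/\eps)^{d/2}$, and using $\eps^{-d/2}m^2=\eps m$, we find
\[
n^*\le C\delta^{-d/2}\eps m+C\delta^{2\nu}n^* .
\]
Here $C$ does not depend on $\delta$, and $n^*<\infty$ by \eqref{mom}. A small fixed
$\delta$ gives \eqref{smooth}.

For $\eps/2\le t<\eps$, we have $|V(t)|_1\ge m/4$ on $\{t<\zeta\}$. By the Cauchy--Schwarz
inequality and \eqref{smooth},
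\[
(m/8)^2\le\big(\E[\one_{\{t<\zeta\}}|V(t)|_1]\big)^2
\le C\eps m\;\E\big[\one_{\{t<\zeta\}}|\{V(t)>0\}|\big].
\]
Integration over $[\eps/2,\eps)$ yields $\E\int_0^\zeta D\,dt\ge c\,\alpha m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The hypotheses imply \eqref{growth} with $\gamma=\gamma_*$. They also imply \eqref{sign},
because the complement of $I$ is open. By Lemma \ref{kato}, $M$ is a continuous
nonnegative supermartingale. It therefore stays at zero after its first zero, which is
$\tau$.

Define stopping times $\tau_n$, starting from $\tau_0=0$. If $M(\tau_n)=0$, put
$\tau_{n+1}=\tau_n$. On the event $\{2^k\le M(\tau_n)<2^{k+1}\}$, $k\in\mathbb Z$, put
$\tau_{n+1}=\tau_n+\zeta$, where $\zeta$ is the time in Lemma \ref{contr} for $m=2^k$ and
the solution restarted at $\tau_n$. Then
\[
\tau_{n+1}-\tau_n\le\min\big(1,M(\tau_n)^\theta\big),\qquad \tau_n\le n .
\]
Applying Lemma \ref{contr} conditionally on each of these events gives
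$\E M(\tau_n)^\theta\le q^nM(0)^\theta$. Hence $\tau_\infty=\lim\tau_n$ satisfies
\[
\E(\tau_\infty-\tau_n)\le\frac{q^n}{1-q}\,M(0)^\theta .
\]
In particular $\tau_\infty<\infty$ a.s. By continuity and Fatou's lemma,
$M(\tau_\infty)=0$, so $\tau\le\tau_\infty$. For $n=\lfloor t\rfloor$ we have
$(\tau-t)^+\le\tau_\infty-\tau_n$. Since $M(0)\le2|\rho(x)|_1$, this proves \eqref{tail}.
\end{proof}

\begin{Remark}\label{r3.1}
The power $2/(d+2)$ cannot be increased. Take $f=\alpha\sgn$, $b=0$ and
$x_h(\xi)=h\,\chi((\xi-\xi_0)/\sqrt h)$, where $\xi_0\in\O$,
$0\ne\chi\in C_c^\infty(\R^d)$ and $h$ is small. The mild equation gives
$|X(t)-x_h|_\infty\le t(\alpha+|\Delta\chi|_\infty)$. Hence $\tau\ge ch$, while
$|x_h|_1^{2/(d+2)}=Ch$. As $|x_h|_2=Ch^{1+d/4}$, the same example contradicts \eqref{old}
at $t=ch/2$, with or without the square on $|g(x)|_2$.
\end{Remark}

\begin{Remark}
In general the tail is no better than exponential. Take $f=\alpha\sgn$, $b(r)=r$,
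$W=\beta_1$, and put $\Phi(t)=\exp(\beta_1(t)-(\lambda_1+\frac12)t)$. By \eqref{weak},
\[
\langle X(t),e_1\rangle\ge\Phi(t)\Big(\langle x,e_1\rangle
-\alpha|e_1|_1\int_0^t\Phi(s)^{-1}ds\Big).
\]
If $\langle x,e_1\rangle>2\alpha|e_1|_1$, then $\tau>t$ on the event
$\{\Phi(s)\ge e^s/2\text{ for all }s\le t\}$. By Girsanov's theorem this event has
probability at least $ce^{-Ct}$.
\end{Remark}

\section{Failure of the sliding mode below the critical exponent}
In this section $I=\{0\}$. We assume that the noise has exact order $\kappa$ on some open
ball $B\subset\O$:
\begin{equation}\label{nd}
\sum_j\langle h,\phi_j\rangle^2\ge L^{-1}\En(h)\quad
\text{for all }0\le h\in L^2(\O)\text{ vanishing outside }B .
\end{equation}
This holds for white noise and for Riesz noise. For $\kappa=0$ it holds as soon as one
$\phi_j$ is continuous and not identically zero. On $b$ we assume
\begin{equation}\label{blow}
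b\ge0\ \text{ on }[0,\infty),\qquad L^{-1}r^\gamma\le b(r)\le Lr^\gamma\ \text{ for }0\le r\le1 .
\end{equation}

\begin{theorem}\label{fail}
Assume {\em(i)}, {\em(ii)}, \eqref{switch} with $I=\{0\}$, \eqref{nd}, and \eqref{blow}
with $0<\gamma<\gamma_*$. For every nonnegative $x\in L^2(\O)$, in particular for $x=0$,
there is a nonnegative martingale solution of \eqref{e1.1} such that, almost surely, the
set $\{t\ge0:X(t)\in\Sigma\}$ has empty interior.
\end{theorem}

Together with Theorem \ref{main} this gives the following criterion.

\begin{Corollary}
Assume {\em(i)}, {\em(ii)}, \eqref{nd} and \eqref{switch} with $I=\{0\}$, and let
$b(r)=|r|^\gamma$, $0<\gamma\le1$. All martingale solutions of \eqref{e1.1}, from all
$x\in L^2(\O)$, slide if and only if $\gamma\ge(2+\kappa)/4$.
\end{Corollary}

The proof of Theorem \ref{fail} rests on the fact that, below $\gamma_*$, a small
nonnegative solution vanishes at most points even when it is pushed upwards.

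\begin{Lemma}\label{zero}
Under the assumptions of Theorem \ref{fail}, let $B'$ be a ball with closure in $B$.
There are $\mu,t_0,C>0$ with the following property. Let $X\ge0$ solve \eqref{gen} with
$\sigma=b(X)$ and $-\alpha\le\eta\le L(1+X)$. If $0<t\le t_0$ and $|X(0)|_2\le t^{d+1}$
a.s., then
\[
\E\,|\{\xi\in B':X(t,\xi)>0\}|\le Ct^{\mu/2}.
\]
\end{Lemma}

\begin{proof}
Now $a=\nu/(1-\gamma)<1$. Choose $\delta>0$ so small that
\[
a_1=a(1+\delta/2),\qquad a_2=a(1+\delta)+\delta d/2
\]
satisfy $a_2<1$, and let $\mu=1-a_2$. Fix $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$ and
$\chi=1$ near $\overline{B'}$. We decrease $t_0\le1$ when necessary. By \eqref{mom}, all
moments of $|X(s)|_1$ are bounded for $s\le1$.

Fix $\xi\in B'$. For $0\le s<t$ write $r=t-s$ and set
\[
v(s,y)=r^{-a_2}\chi(y)\,G_{2r}(y-\xi),\qquad z(s)=\langle X(s),v(s)\rangle .
\]
Let $\zeta$ be the first $s<t$ with $z(s)\ge1$, and $\zeta=t$ if there is none. We shall
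prove that, uniformly in $\xi$,
\begin{equation}\label{exit}
\P(\zeta<t)\le Ct^{\mu/2}.
\end{equation}

\emph{Step 1: the equation for $z$.} Let $k=2+d/4$ and $D_r=\{y:|y-\xi|^2\le16kr\}$. The
terms containing derivatives of $\chi$ are exponentially small, so differentiation gives
\[
(\partial_s+\Delta)v\le\frac1r\Big(a_2+\frac d4-\frac{|y-\xi|^2}{16r}\Big)v+Ce^{-c/r}
\le\frac{k\one_{D_r}-1}{r}\,v+Ce^{-c/r}.
\]
Split the mass in $D_r$ into
\[
z_1=\int_{D_r}Xv\,\one_{\{X\le r^{a_1}\}}\,dy,\qquad
z_2=\int_{D_r}Xv\,\one_{\{X>r^{a_1}\}}\,dy .
\]
Note that $\int v\,dy\le r^{\mu-1}$. By \eqref{weak}, $dz=\ell\,ds+dN$ on $[0,t)$, where
$N$ is a martingale and
\begin{equation}\label{drift}
\ell\le\frac{kz_1+kz_2-z}{r}+\alpha r^{\mu-1}+Ce^{-c/r}|X|_1 .
\end{equation}
For $h\ge0$ we have $\En(h)\ge c\,r^{-\kappa/2}(\int_{D_r}h)^2$; when $Q=\delta_0$ this is
the Cauchy--Schwarz inequality. Moreover $b(X)\ge L^{-1}r^{-a_1(1-\gamma)}X$ where
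$X\le r^{a_1}$. Since $\kappa/2+2a_1(1-\gamma)=1+\nu\delta$, condition \eqref{nd} gives
\begin{equation}\label{qv}
d\langle N\rangle\ge c\,r^{-1-\nu\delta}z_1^2\,ds .
\end{equation}

We have $z(0)\le Ct^{-a_2-d/4}|X(0)|_2\le Ct^\mu$. For $s\le t/2$, \eqref{drift} gives
$\ell\le2kz/t+Ct^{\mu-1}(1+|X|_1)$. By Gronwall's lemma,
\begin{equation}\label{half}
\E\,z(\zeta\wedge t/2)\le Ct^\mu .
\end{equation}

\emph{Step 2: high peaks are negligible.} Let $t/2\le s<t$ and $\eps=r^{1+\delta}$, so
that $\eps\le r\le s$. For $y\in D_r$ and $y'\in\R^d$,
\[
G_\eps(y-y')\le C(r/\eps)^{d/2}\,G_{2(r+\eps)}(y'-\xi),
\]
because $|y'-\xi|^2\le2|y'-y|^2+32kr$. Where $\chi(y')<1$ we also have
$G_\eps(y-y')\le Ce^{-c/r}$. On the $\F_{s-\eps}$-measurable event $\{s-\eps<\zeta\}$ we
know that $z(s-\eps)<1$, and hence
\[
P_\eps X(s-\eps)(y)\le C(r/\eps)^{d/2}r^{a_2}+Ce^{-c/r}|X(s-\eps)|_1
\le C\eps^a\big(1+|X(s-\eps)|_1\big).
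\]
Apply Lemma \ref{point} at time $s-\eps$ with $p=\max(2,6/(a\delta))$. For a.e.\
$y\in D_r$,
\[
\E\big[\one_{\{s<\zeta\}}X(s,y)\one_{\{X(s,y)>r^{a_1}\}}\big]
\le r^{a_1(1-p)}\,C\eps^{ap}\le Cr^{pa\delta/2}\le Cr^3 .
\]
Integrating against $v$, we obtain
\begin{equation}\label{peaks}
\E[\one_{\{s<\zeta\}}z_2(s)]\le Cr^2,\qquad t/2\le s<t .
\end{equation}

\emph{Step 3: a concave function of $z$.} Put $\tilde z=z+r^\mu$. By It\^o's formula,
\eqref{drift}, \eqref{qv} and $\tilde z\ge r^\mu$, the drift of $\sqrt{\tilde z}$ is at
most
\[
\frac{\sqrt{\tilde z}}{2r}\Big(k\,\frac{z_1}{\tilde z}-1
-c\,r^{-\nu\delta}\frac{z_1^2}{\tilde z^2}\Big)
+Cr^{\mu/2-1}+Cr^{-2}\big(z_2+e^{-c/r}|X|_1\big).
\]
The first bracket is a quadratic polynomial in $z_1/\tilde z$, and it is nonpositive once
$4c\,t_0^{-\nu\delta}\ge k^2$. Integrate from $\zeta\wedge t/2$ to $\zeta\wedge s$, and use
\eqref{half} and \eqref{peaks}. This gives
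\[
\E\sqrt{\tilde z(\zeta\wedge s)}\le Ct^{\mu/2},\qquad t/2\le s<t .
\]
Since $\tilde z(\zeta)\ge1$ on $\{\zeta\le s\}$, letting $s\uparrow t$ proves \eqref{exit}.

\emph{Step 4: conclusion.} By \eqref{exit}, for every $r\in(0,t)$,
\[
\E\,\big|\{\xi\in B':P_{2r}(\chi X(t-r))(\xi)\ge r^{a_2}\}\big|\le Ct^{\mu/2}.
\]
As $r\to0$, $P_{2r}(\chi X(t-r))\to X(t)$ in $L^2(B')$ a.s., and hence in measure on
$B'\times\Omega$. Fatou's lemma along an a.e.\ convergent subsequence finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fail}]
Let $\bar f_n$ and $b_k$ be as in the proof of Theorem \ref{exist}. Put $f_n=\bar f_n$ for
$|r|\ge1/n$ and $f_n(0)=-\alpha$, and let $f_n$ be affine on $[-1/n,0]$ and on $[0,1/n]$.
By \eqref{switch},
\[
f_n\le-\alpha\ \text{ on }(-\infty,0],\qquad f_n\ge-\alpha\ \text{ on }[0,\infty).
\]
The interval $F(0)$ contains $-\alpha$, so \eqref{cons} still holds.

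Consider the solution with Lipschitz coefficients $f_n,b_k$ and noise
$\sum_{j\le k}\phi_j\beta_j$. It is a variational solution, so It\^o's formula applies to
$|X^-|_2^2$ (see \cite{Kr}). Since $b_k(0)=0$ and $f_n\le0$ on $(-\infty,0]$, we get
$\E|X^-(t)|_2^2\le C_k\int_0^t\E|X^-(s)|_2^2\,ds$. This solution is therefore
nonnegative. Letting $k\to\infty$ in Lemma \ref{compact}, we obtain a nonnegative solution
$X_n$ with coefficients $f_n,b$ and noise $W$. A second use of Lemma \ref{compact}, as
$n\to\infty$, gives a nonnegative martingale solution $(X,\eta)$ of \eqref{e1.1}.

Fix $t_1\ge0$ and $0<t\le t_0$. Put
\[
J_n=\int_{t_1+t/2}^{t_1+t}\int_{B'}\big(f_n(X_n)+\alpha\big)\,d\xi\,ds,\qquad
E_n=\{|X_n(t_1)|_2<(t/2)^{d+1}\},
\]
and define $J$ and $E$ in the same way from $\eta$ and $X$. Since $f_n(0)=-\alpha$,
\[
0\le f_n(X_n)+\alpha\le C(1+X_n)\one_{\{X_n>0\}} .
\]
If $\P(E_n)>0$, restart $X_n$ at $t_1$ and condition on $E_n$. Lemma \ref{zero} applies at
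each time in $[t/2,t]$. With \eqref{mom} and the Cauchy--Schwarz inequality it gives
$\E[J_n\one_{E_n}]\le Ct^{1+\mu/4}$, uniformly in $n$. Almost surely $J_n\to J$ and
$\one_E\le\liminf\one_{E_n}$. Hence
\[
\E[J\one_E]\le Ct^{1+\mu/4}.
\]

Let $\Omega_t$ be the event that $X=0$ on $[t_1,t_1+t]$. On $\Omega_t$ we have $b(X)=0$
during this interval, so \eqref{weak} forces $\eta=0$ a.e.\ there. Thus
$\Omega_t\subset E$ and $J=\alpha|B'|t/2$ on $\Omega_t$. As $J\ge0$, it follows that
$\P(\Omega_t)\le Ct^{\mu/4}$. The events $\Omega_t$ increase as $t$ decreases, so all of
them are null. Taking the union over rational $t_1$ and $t$ proves the theorem.
\end{proof}

\begin{Remark}
For $x=0$ the zero process is also a solution, so Theorem \ref{fail} does not say that
all solutions leave $\Sigma$. The solution constructed above uses the freedom in $F(0)$,
and we make no claim about the smaller class in which $\eta=0$ is prescribed on
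$\{X=0\}$. For the relay, our solution is a limit of closed loops whose Lipschitz feedbacks
equal $\alpha\sgn r$ for $|r|\ge1/n$. Below $\gamma_*$, therefore, arbitrarily thin
boundary layers can destroy sliding in the limit. At and above $\gamma_*$, Lemma
\ref{compact} and Theorem \ref{main} show that every such limit slides.
\end{Remark}

\section{Sliding mode for stochastic parabolic systems}
Finally, let $X=(X^1,\dots,X^n)$ solve
\begin{equation}\label{sys}
dX^i-\Delta X^i\,dt+\eta^i\,dt=b_i(X)\,dW_i,\qquad \eta\in F(X),\qquad X(0)=x\in L^2(\O)^n,
\end{equation}
with Dirichlet conditions. The $W_i$ are independent and satisfy (i) with the same $Q$.
The map $f\colon\R^n\to\R^n$ is Borel, the $b_i$ are continuous, all have linear growth, and
$F$ is given by \eqref{fil}. Let $g(r)=\sum_ic_ir_i$ be a nonzero linear form. For $n=2$
this is the switching function of the last example in \cite{BBT}.

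\begin{theorem}
Suppose that
\begin{align*}
&\alpha\le g(f(r))\sgn g(r)\le L(1+|g(r)|)&&\text{whenever }g(r)\ne0,\\
&|c_ib_i(r)|\le L\big(|g(r)|^{\gamma_*}+|g(r)|\big)&&\text{for all }r\text{ and }i .
\end{align*}
For every martingale solution of \eqref{sys}, the time $\tau=\inf\{t:|g(X(t))|_1=0\}$
satisfies
\[
\E(\tau-t)^+\le Ce^{-ct}|g(x)|_1^{2/(d+2)},\qquad t\ge0,
\]
and almost surely $g(X(t))=0$ for all $t\ge\tau$.
\end{theorem}

\begin{proof}
The scalar process $g(X)$ solves \eqref{gen} with drift $g(\eta)$ and with $\sigma\,dW$
replaced by $\sum_ic_ib_i(X)\,dW_i$. The hyperplane $\{g=0\}$ is a null set, so the bounds
on $f$ pass to $F$. They give \eqref{growth} and \eqref{sign} with $I=\{0\}$ and
$\gamma=\gamma_*$. In Section 3 the stochastic term is used only through its zero
conditional mean and the estimates \eqref{HS} and \eqref{bdg}. These apply to each of the
$n$ summands, so the proof of Theorem \ref{main} holds with constants depending also on $n$.
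\end{proof}

\end{document}
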